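# Inconsistency of every bootstrap: The Grenander estimator at asymptotically affine densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed and $m$ out of $n$ bootstraps estimate the distribution of the Grenander estimator consistently at points near which the density has a continuous negative derivative. We study how far such results can be extended, by any method, among continuous, positive, strictly decreasing densities on $[0,1]$. The Chernoff approximation holds at every interior point if the density is asymptotically affine on short intervals. Yet any method that is consistent almost everywhere whenever $f'<0$ almost everywhere breaks down at some fixed asymptotically affine density: at almost every point, the coverage of its confidence intervals has lower limit zero. If consistency is assumed only for densities with a continuous negative derivative, the same breakdown occurs on a set of Hausdorff dimension one, for a Zygmund-smooth density with slopes bounded away from zero. For this last class we identify the critical Hausdorff gauge, $x^{1-O(1/\log\log(1/x))}$, and attain it by a data-driven choice of $m$.

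## 1. Introduction

Let $X_1,\dots,X_n$ be independent with a nonincreasing density $f$ on $[0,\infty)$, and let $\mathbb F_n$ be their empirical distribution function (EDF). The Grenander (1956) estimator $\tilde f_n$ is the left derivative of the least concave majorant of $\mathbb F_n$. Write
$$\Delta_n(t)=n^{1/3}\{\tilde f_n(t)-f(t)\},\qquad H_{n,t}(x)=P\{\Delta_n(t)\le x\}.$$
Let $\mathbb C$ maximize $\mathbb W(s)-s^2$, where $\mathbb W$ is two-sided Brownian motion. The distribution function $G$ of $2^{2/3}\mathbb C$ is continuous and symmetric. Put $G_a(x)=G(x/a)$, and let $\|\cdot\|$ be the supremum norm. If $t>0$ and $f'(t)<0$, the theorem of Prakasa Rao (1969) gives the Chernoff approximation
$$\|H_{n,t}-G_{a(t)}\|\to0,\qquad a(t)=|f(t)f'(t)|^{1/3}.\tag{1.1}$$

Kosorok (2008) and Sen, Banerjee and Woodroofe (2010) showed that the ordinary bootstrap does not estimate $H_{n,t}$ consistently, and that it can be repaired. Theorems 4.2 and 4.3 of the latter paper establish consistency of a smoothed bootstrap, and of the $m$ out of $n$ bootstrap from the EDF, when $f$ is continuously differentiable near $t$ and $f'(t)<0$. Cattaneo, Jansson and Nagasawa (2024) gave a bootstrap that adapts to an unknown, bounded order of flatness. The Chernoff approximation itself needs no derivative: for isotonic regression, Mallick, Sarkar and Kuchibhotla (2023) obtain it with slowly varying slopes.

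For the sample mean, one bootstrap is consistent on the whole domain of attraction of the normal law [Hall (1990)]. We ask whether some method works wherever the Chernoff approximation does and, if not, at how many points it must fail. By a method we mean any estimator of $H_{n,t}$. Our densities are continuous, positive and strictly decreasing on $[0,1]$. There are three main results.

1. Suppose a method is consistent at almost every $t$ whenever $f'<0$ almost everywhere. Then there is a density for which the Chernoff approximation holds uniformly on compact subsets of $(0,1)$, while the coverage of the method has lower limit zero *at almost every point* (Theorem 3.1).

2. Suppose only that the method is consistent when $f$ has a continuous negative derivative. Then the same happens on a set of *Hausdorff dimension one*, for a Zygmund-smooth density with slopes bounded away from zero. This set can be given positive Hausdorff measure for any prescribed gauge $x\Lambda(x)$ with $\Lambda$ nonincreasing and $\log\Lambda(x)\gg\log(1/x)/\log\log(1/x)$ (Theorem 3.2).

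3. The condition on the gauge is sharp. A data-driven $m$ out of $n$ bootstrap is consistent under the assumptions of Sen, Banerjee and Woodroofe. For every density in the Zygmund class just described, its set of inconsistency is null for all gauges with $\log\Lambda(x)=O\{\log(1/x)/\log\log(1/x)\}$ (Theorem 4.2).

That repaired bootstraps behave badly along parameters moving with $n$ is well known; see Beran (1997), Samworth (2003), Leeb and Pötscher (2006) and Andrews and Guggenberger (2010). Here the density is fixed, and the issue is the size of the set of bad points. Perturbations at many points are easily detected from the whole sample, so a two-point argument does not settle this.

Several of our tools are borrowed. Building one density from perturbations at widely separated sample sizes goes back to Devroye (1983) and Birgé (1986). Category arguments for the bootstrap appear in Putter and van Zwet (1996). Matching moments, and estimating them for the upper bound, follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Singular monotone functions that are nearly affine at small scales were constructed by Carleson (1967).

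Section 2 gives the limit theory, which uses standard arguments. The lower bounds are in Section 3 and the positive results in Section 4. Section 5 discusses their scope, and the Appendix proves two technical lemmas.

## 2. Uniform convergence

### 2.1. A uniform version of (1.1)

Let $F$ be any distribution function with $F(0)=0$, and let $\mathbb F_n$ be the EDF of a sample of size $n$ from $F$. Given $t,v,h>0$ and an integer $m$, define for $s\ge-t/h$ the *drift* and the *noise*
$$z(s)=\Big(\frac m{vh}\Big)^{1/2}\{F(t+hs)-F(t)-vhs\},$$
$$\mathbb W_n(s)=\Big(\frac n{vh}\Big)^{1/2}\{(\mathbb F_n-F)(t+hs)-(\mathbb F_n-F)(t)\}.$$

**Lemma 2.1.** *If $mvh\ge1$, then $V_n=\sup_s|\mathbb W_n(s)|/(1+|s|+|z(s)|)^{3/4}$ satisfies $EV_n^2\le C_0$, an absolute constant.*

The proof is in the Appendix.

**Proposition 2.2.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. Suppose that $\max\{h/t,\,vh,\,(mvh)^{-1}\}\le\delta$, and that some concave $\bar z$ with $\bar z(0)=0$ satisfies*
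$$|\bar z(s)+s^2/2|\le\delta\ \text{ for }|s|\le1/\delta,\qquad |z(s)-\bar z(s)|\le\delta(1+|s|+|\bar z(s)|)\ \text{ for all }s.$$
*If $\tilde f_m$ is computed from $m$ observations from $F$, then the distribution function of $S=(mh/v)^{1/2}\{\tilde f_m(t)-v\}$ is uniformly within $\varepsilon$ of $G$.*

*Proof.* It suffices to show that $S\Rightarrow G$ along any sequence of configurations with $\delta\to0$. Along such a sequence, $z(s)\to-s^2/2$ and $\{F(t+hs)-F(t)\}/(vh)\to s$, uniformly on compacta. Since $vh\to0$ and $mvh\to\infty$, the quantile transformation and the central limit theorem for the local uniform empirical process give $\mathbb W_m\Rightarrow\mathbb W$ uniformly on compacta.

Fix $x$ and $c\ge\max(4,8|x|)$. By concavity of $\bar z$, eventually $z(s)\le-c|s|/4$ for all $|s|\ge c$. For these $s$,
$$z(s)+\mathbb W_m(s)-xs\le-|z(s)|/2+V_m\{3|z(s)|\}^{3/4},$$
which is negative unless $5V_m\ge(c^2/4)^{1/4}$. By Lemma 2.1, a maximizer $\tau$ of the left side is tight. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] gives
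$$\tau\Rightarrow\arg\max_s\{\mathbb W(s)-s^2/2-xs\}\overset d=2^{2/3}\mathbb C-x.$$
Now $S$ is the left derivative at $0$ of the least concave majorant of $z+\mathbb W_m$. Thus $\tau<0$ implies $S\le x$, and $\tau>0$ implies $S\ge x$; this is the switching relation of Groeneboom (1985). Hence $\liminf P(S\le x)\ge G(x)$ and $\liminf P(S\ge x)\ge1-G(x)$ for every $x$. ∎

### 2.2. Asymptotically affine densities

Let $\mathcal F$ be the class of continuous, strictly decreasing densities on $[0,1]$ with $f(1)>0$. For a function $g$ and a nondegenerate interval $I=[x,y]$, let $\ell_Ig$ be the affine function that agrees with $g$ at $x$ and $y$. Put
$$\sigma_g(I)=\frac{g(x)-g(y)}{|I|},\qquad\omega_g(I)=\frac{\sup_I|g-\ell_Ig|}{|I|}.$$
The map $g\mapsto\omega_g(I)$ is a seminorm that vanishes on affine functions. It is bounded by $2\sup_I|g|/|I|$ and, for smooth $g$, by $\sup_I|g'|$ and by $|I|\sup_I|g''|$.

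We use four subclasses of $\mathcal F$. The limits are uniform over $I\subset[0,1]$.

- $\mathcal C$: $f$ is continuously differentiable on $[0,1]$ and $f'<0$.
- $\mathcal D$: $f'<0$ almost everywhere.
- $\mathcal S$, the *asymptotically affine* densities: $\omega_f(I)/\sigma_f(I)\to0$ as $|I|\to0$.
- $\mathcal Z$: $\omega_f(I)\to0$ as $|I|\to0$, and $\inf_I\sigma_f(I)>0$.

The first condition defining $\mathcal Z$ is equivalent to smoothness in the sense of Zygmund (1945), that is, $f(x+h)+f(x-h)-2f(x)=o(h)$ uniformly. Clearly $\mathcal C\subset\mathcal Z\subset\mathcal S\cap\mathcal D$.

For $f\in\mathcal S$, write $\sigma(t,h)=\sigma_f([t-h,t+h])$. The function $h\mapsto h\sigma(t,h)$ increases continuously from $0$. For large $n$ we may therefore define $h_n=h_n(t)$ and $a_n(t)$ by
$$nh_n^3\sigma(t,h_n)^2=f(t),\qquad a_n(t)=\{f(t)\sigma(t,h_n)\}^{1/3}.\tag{2.1}$$

**Theorem 2.1.** *Let $f\in\mathcal S$ and $0<\rho<1$. Then $\|H_{n,t}-G_{a_n(t)}\|\to0$ and $a_{\lceil\rho n\rceil}(t)/a_n(t)\to1$, uniformly on compact subsets of $(0,1)$.*

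*Proof.* All limits below are uniform in $t$ on a given compact set. Fix $c\ge1$ and let $I=[t-ch,t+ch]$. For $|u|\le c$, as $h\to0$,
$$|f(t+hu)-f(t)+\sigma(t,ch)hu|\le4ch\,\omega_f(I)=o\{h\sigma(t,ch)\}.$$
Taking $u=\pm c'$ shows that $\sigma(t,c'h)/\sigma(t,h)\to1$ uniformly in $c'\in[1,c]$. It follows that $\{f(t+hu)-f(t)\}/\{h\sigma(t,h)\}\to-u$ uniformly on compacta.

Take $m=n$, $v=f(t)$ and $h=h_n$. Then $h\to0$, $nvh=\{v/(h\sigma(t,h))\}^2\to\infty$ and $(nh/v)^{1/2}=n^{1/3}/a_n(t)$. The drift
$$z(s)=\int_0^s\frac{f(t+hu)-f(t)}{h\sigma(t,h)}\,du$$
is concave and tends to $-s^2/2$ uniformly on compacta. Proposition 2.2, with $\bar z=z$, gives the first assertion.

Since $h\sigma(t,h)$ is increasing, (2.1) implies $h_n\le h_{\lceil\rho n\rceil}\le h_n/\rho$. This gives the second. ∎

*Remark.* Let $f$ be any nonincreasing density with a negative derivative at $t>0$. The same proof applies at that point with $|f'(t)|$ in place of $\sigma(t,h)$, so that $a_n(t)=a(t)$. Thus (1.1) needs no continuity of $f'$.

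## 3. Inconsistency of arbitrary methods

### 3.1. Generalities

A *method* is a family of distribution functions $\hat H_{n,t}$ computed from $X_1,\dots,X_n$ and possibly an independent randomization. We require only joint measurability in $t$ and these variables. In particular, a method may estimate the rate of convergence.

A method is *consistent at $(f,t)$* if $\|\hat H_{n,t}-H_{n,t}\|\to0$ in probability under $f$. Its quantiles $\hat q_u$ give the interval
$$[\tilde f_n(t)-n^{-1/3}\hat q_{1-\alpha/2},\ \tilde f_n(t)-n^{-1/3}\hat q_{\alpha/2}].\tag{3.1}$$

We say that the method *$\eta$-fails at $(f,t,n)$* if, for some $M>0$,
$$P_f\{|\Delta_n(t)|\le M\}\le\eta\quad\text{and}\quad P_f\{\hat H_{n,t}\text{ gives }[-M,M]\text{ mass less than }1-\eta\}\le\eta.$$
It *collapses at $(f,t)$* if, for every $\eta>0$, it $\eta$-fails for infinitely many $n$.

Under $\eta$-failure, $\|\hat H_{n,t}-H_{n,t}\|\ge\frac12-\eta$ with probability at least $1-\eta$. If $\eta<\alpha/2$, then (3.1) covers $f(t)$ with probability at most $2\eta$, and so does the percentile interval. Collapse therefore implies inconsistency, and that *the coverage has lower limit zero at every nominal level*.

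Both lower bounds use the following perturbations. They multiply the slope by a large factor near a point, but do so gradually over many scales. The construction is in the Appendix.

**Lemma 3.1.** *Let $0<\eta<1$ and $0<\zeta\le1/2$. There are $r\in(0,1)$ and $D<\infty$, depending only on $\eta$ and $\zeta$, such that the following holds for every $f\in\mathcal C$ and all large $n$.*

*There is a partition of $[0,1]$ into intervals $Q_1,\dots,Q_N$, called cells, with lengths of exact order $n^{-1/3}$ uniformly in $i$. There are functions $g_i$ vanishing off $Q_i$ with $\int g_i=0$. For all $\mu\in[0,1]^N$, the function $f_\mu=f+\sum\mu_ig_i$ has these properties:*

(i) *$f_\mu\in\mathcal C$, $\|f_\mu-f\|\le Cn^{-1/3}$ and $\|f_\mu'-f'\|\le C\max_i\mu_i$, with $C$ independent of $n$ and $\mu$.*

(ii) *$(f_\mu-f)'\le\zeta|f'|$, and $\omega_{f_\mu-f}(I)\le\zeta\sup_I|f'|$ for every $I$.*

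(iii) *$n\int g_i^2/f_\mu\le D$.*

(iv) *Write $P_\mu=P_{f_\mu}$. For a given method let*
$$A_t=\{\|\hat H_{n,t}-G_{a(t)}\|>\eta/4\},$$
*where $a(t)$ is computed from the unperturbed $f$. Suppose that $\mu_i=1$, that $t$ lies in the concentric subinterval of $Q_i$ of length $r|Q_i|$, and that $P_\mu(A_t)\le\eta$. Then the method $2\eta$-fails at $(g,t,n)$ for every $g\in\mathcal F$ with $n\|g-f_\mu\|\le\eta$.*

We call the subinterval in (iv) the *core* of $Q_i$. A cell and its core are *marked* if $\mu_i=1$.

If $\mu$ and $\mu'$ differ in one coordinate, then by (iii) the likelihood ratio of the sample has second moment at most $(1+D/n)^n$. Hence, for any event $A$,
$$P_{\mu'}(A)\le e^{D/2}P_\mu(A)^{1/2}.\tag{3.2}$$
Since the mesh tends to zero, approximation by continuous functions gives, for each integrable $u$,
$$\int_{\text{all cores}}u\to r\int_0^1u\qquad(n\to\infty).\tag{3.3}$$

### 3.2. Collapse at almost every point

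**Theorem 3.1.** *Suppose that, for every $f\in\mathcal D$, a method is consistent at almost every $t$. Then there is $f\in\mathcal S$ such that the method collapses at $(f,t)$ for almost every $t\in(0,1)$.*

The idea is to mark a proportion $p$ of the cells. If the method overlooks them, it fails on a set of measure proportional to $p$, and we repeat at a much larger sample size. If it reacts, we halve $p$. It cannot react forever, since it would then be inconsistent at a density in $\mathcal D$.

*Proof. Step 1: moves.* Start with any $f_1\in\mathcal C$ and $n_0=1$. Move $k$ applies Lemma 3.1 to $f_k$, with $\eta=\zeta=\eta_k\le1/2$ and $n=n_k>n_{k-1}$, and sets $f_{k+1}=(f_k)_\mu$ for some $\mu\in\{0,1\}^N$. Write $\varrho_k(I)=\omega_{f_k}(I)/\sigma_{f_k}(I)$. We take $n_k$ so large that, whatever $\mu$ is chosen,
$$\|f_{k+1}-f_k\|\le2^{-k}/n_{k-1},\tag{3.4}$$
$$f_{k+1}(1)\ge(1-2^{-k})f_k(1),\qquad\sigma_{f_{k+1}}(I)\ge(1-2^{-k})\sigma_{f_k}(I)\ \text{ if }|I|\ge1/k,\tag{3.5}$$
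$$\varrho_{k+1}(I)\le\max\{\varrho_k(I)+2^{-k},\,5\eta_k\}\quad\text{for all }I.\tag{3.6}$$

Conditions (3.4) and (3.5) follow from Lemma 3.1(i). For (3.6), choose $x_0$ such that $\sup_I|f_k'|\le(1+\eta_k)\inf_I|f_k'|$ whenever $|I|\le x_0$. For such $I$, with $s=\inf_I|f_k'|$, Lemma 3.1(ii) gives
$$\omega_{f_{k+1}}(I)\le\eta_ks+\eta_k(1+\eta_k)s,\qquad\sigma_{f_{k+1}}(I)\ge(1-\eta_k)s.$$
Thus $\varrho_{k+1}(I)\le5\eta_k$. For $|I|>x_0$, use Lemma 3.1(i).

By (3.4) and (3.5), any infinite sequence of moves converges uniformly to some $f\in\mathcal F$, and
$$n_k\|f-f_{k+1}\|\le2^{-k}.\tag{3.7}$$

*Step 2: stages.* The moves are grouped into stages $l=2,3,\dots$. Throughout stage $l$ we use $\eta_k=\eta=1/l$, so that $r$ and $D$ stay fixed. Define $\tau\in(0,1)$ by
$$e^{D/2}(2\tau)^{1/2}=r\eta^2/8.$$
We keep a number $p$ and a measurable set $U$. At the start of the stage, $p=1/2$ and $U=(0,1)$. The stage ends as soon as the Lebesgue measure $|U|$ is less than $\eta$.

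To make a move, let the $\mu_i$ be independent Bernoulli$(p)$ variables. Call $\mu$ *typical* if the marked cells have total length at most $2p$ and the marked cores meet $U$ in measure at least $3pr\eta/4$. The means of these two quantities are $p$ and $pr|U|+o(1)$, by (3.3), and their variances tend to zero. So we may also require $n_k$ to be so large that $\mu$ is typical with probability at least $1-\tau/2$. There are two cases.

(a) *$E\int_0^1P_\mu(A_t)\,dt>\tau$.* Then some typical $\mu$ has $\int P_\mu(A_t)\,dt\ge\tau/2$. Use this $\mu$, halve $p$, and leave $U$ unchanged.

(b) *$E\int_0^1P_\mu(A_t)\,dt\le\tau$.* For $t\in Q_i$, (3.2), Jensen's inequality and $p\le1/2$ give
$$E[P_\mu(A_t)\mid\mu_i=1]\le e^{D/2}E[P_\mu(A_t)\mid\mu_i=0]^{1/2}\le e^{D/2}\{2EP_\mu(A_t)\}^{1/2}.$$
The set of $t$ in marked cells with $P_\mu(A_t)>\eta$ thus has expected measure at most
$$p\eta^{-1}e^{D/2}(2\tau)^{1/2}=pr\eta/8.$$
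Its measure is at most $pr\eta/4$ with probability at least $1/2$, and hence for some typical $\mu$. Use this $\mu$ and keep $p$. Remove from $U$ all points of marked cores at which $P_\mu(A_t)\le\eta$. This lowers $|U|$ by at least $pr\eta/2$.

*Step 3: every stage ends.* Suppose that one does not, and let $p_k$ be the value used in move $k$. Within this stage, the $p_k$ of moves of type (a) sum to at most $1$, and those of type (b) to at most $2/(r\eta)$. Hence $\sum p_k<\infty$. In particular $p_k\to0$, so there are infinitely many moves of type (a).

Let $B_k$ be the set of points that lie in no cell marked at move $k$ or later. By typicality, $|B_k|\to1$. On $B_k$ the limit $f$ equals $f_{k'}$ for every $k'\ge k$. A monotone function is differentiable almost everywhere, so $f'=f_{k'}'<0$ almost everywhere on $B_k$. Thus $f\in\mathcal D$. Moreover, for almost every $t$, the value $a(t)$ used in move $k$ equals that of $f$ for all large $k$.

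Let $A_{k,t}$ be the event $A_t$ of move $k$. The hypothesis, (1.1) and bounded convergence give $\int P_f(A_{k,t})\,dt\to0$. But by (3.7) this integral is at least $\tau/2-2^{-k}$ at every move of type (a) in the stage. This is a contradiction.

*Step 4: conclusion.* All stages end, so $\eta_k\downarrow0$. By (3.6), the limit $f$ satisfies
$$\omega_f(I)/\sigma_f(I)\le\max\{\varrho_k(I),5\eta_k\}+2^{1-k}$$
for every $k$. Letting $|I|\to0$ and then $k\to\infty$ shows that $f\in\mathcal S$.

Every stage contains a move, so $\eta_k\ge1/(k+1)\ge2^{-k}$. By (3.7) and Lemma 3.1(iv), the method $2\eta_k$-fails at $(f,t,n_k)$ for every $t$ removed in move $k$. The points removed in stage $l$ have measure greater than $1-1/l$. Hence almost every $t$ is removed in infinitely many stages. ∎

### 3.3. Collapse under the weaker hypothesis

Throughout this subsection, the method is assumed consistent at almost every $t$ for every $f\in\mathcal C$.

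Let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing. Call a set *$\Lambda$-null* if it can be covered by countably many intervals $I\subset[0,1]$ with $\sum|I|\Lambda(|I|)$ arbitrarily small. This says that its Hausdorff measure for the gauge $x\Lambda(x)$ is zero. For small $x$, put
$$L(x)=\frac{\log(1/x)}{\log\log(1/x)}.$$
We assume here that
$$\log\Lambda(x)/L(x)\to\infty\qquad(x\to0).\tag{3.8}$$

For $f\in\mathcal C$, let $R_n(f)=\int_0^1E_f\|\hat H_{n,t}-G_{a(t)}\|\,dt$. Call $f$ *regular* if $R_n(f_n)\to0$ whenever $f_n\in\mathcal C$ and $f_n\to f$ in the $C^1$ norm.

**Lemma 3.2.** *The regular densities are dense in $\mathcal C$ for the $C^1$ norm.*

*Proof.* The set $\mathcal C$ is open in the complete space $\{f\in C^1[0,1]:\int f=1\}$, so it is a Baire space. Each $R_n$ is continuous, because the law of the sample depends continuously on $f$ in total variation, and $G_{a(t)}$ does so uniformly in $t$. Also $R_n\to0$ pointwise, by the hypothesis and (1.1).

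For each $i$, the closed sets $\{f:\sup_{n\ge k}R_n(f)\le1/i\}$, $k\ge1$, therefore cover $\mathcal C$. The union of their interiors is open and dense. The intersection of these unions over $i$ is dense and consists of regular densities. ∎

**Lemma 3.3.** *Let $0<\varepsilon<1$ and let $d\ge1$ be an integer. There are probability measures $\pi_0$ on $[0,\varepsilon]$ and $\pi_1$ on $[0,\varepsilon]\cup\{1\}$ with the same first $d$ moments and with $\pi_1\{1\}\ge(\varepsilon/2e)^d$.*

*Proof.* Lagrange interpolation at $x_l=\varepsilon l/d$, $0\le l\le d$, gives numbers $c_l$ such that $u(1)=\sum c_lu(x_l)$ for all polynomials $u$ of degree at most $d$. They satisfy $\sum c_l=1$ and
$$\sum_l|c_l|\le\sum_l\frac{(d/\varepsilon)^d}{l!(d-l)!}\le(2e/\varepsilon)^d.$$
With $p=1/\sum c_l^+$, take $\pi_0=p\sum c_l^+\delta_{x_l}$ and $\pi_1=p(\delta_1+\sum c_l^-\delta_{x_l})$. ∎

The next result hides marked cells among perturbations that are small in $C^1$. Let $\mathcal M$ be the class of probability measures with a bounded density and compact support in $(0,1)$.

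**Proposition 3.4.** *Let $f\in\mathcal C$, $\nu\in\mathcal M$ and $0<\eta<1$. For all large $n$ there are $f^\sharp\in\mathcal C$ and $\nu^\sharp\in\mathcal M$, with $\operatorname{supp}\nu^\sharp\subset\operatorname{supp}\nu$, such that:*

(a) *$\|f^\sharp-f\|\le\eta$, $(f^\sharp-f)'\le\eta$, and $\omega_{f^\sharp-f}(I)\le\eta$ for all $I$;*

(b) *$\nu^\sharp(I)\le\nu(I)+\eta|I|\Lambda(|I|)$ for all $I$;*

(c) *the method $2\eta$-fails at $(g,t,n)$ for all $t\in\operatorname{supp}\nu^\sharp$ and all $g\in\mathcal F$ with $n\|g-f^\sharp\|\le\eta$.*

*Proof.* Choose a regular $f^\circ$ with $\|f^\circ-f\|\le\eta/2$ and $\|(f^\circ-f)'\|\le\eta/2$. Apply Lemma 3.1 to $f^\circ$, with the given $\eta$ and with $\zeta=\min\{1/2,\eta/(2\|(f^\circ)'\|)\}$. For large $n$, every resulting $f_\mu$ satisfies (a). It remains to choose $\mu$ and $\nu^\sharp$.

Let $d=\lceil\log n/\log\log n\rceil$, and define $\varepsilon_n$ by
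$$(2e/\varepsilon_n)^d=\min\{n^{1/12},\Lambda(n^{-1/6})^{1/2}\}.$$
By (3.8), $\varepsilon_n\to0$. Take $\pi_0,\pi_1$ from Lemma 3.3 with $\varepsilon=\varepsilon_n$, and put $p=\pi_1\{1\}$. Then
$$1/p\le\min\{n^{1/12},\Lambda(n^{-1/6})^{1/2}\}.\tag{3.9}$$
Let $E_0$ and $E_1$ denote expectation when the $\mu_i$ are independent with law $\pi_0$ and $\pi_1$, respectively.

*Step 1: the two mixtures are close.* Let $\mu^i$ be $\mu$ with its $i$th coordinate replaced by $1$. We claim that
$$\sup_{i,A}|E_1P_{\mu^i}(A)-E_0P_{\mu^i}(A)|\to0.\tag{3.10}$$

Condition on which cell contains each observation. The law of these labels does not depend on $\mu$, because $\int g_l=0$. Given the labels, the cells are independent under both mixtures, and cell $i$ has the same law under both.

Consider a cell $Q_l$, $l\ne i$, containing $m$ observations. Let $w=\int_{Q_l}f^\circ$ and $\xi=g_l/f^\circ$. Relative to sampling from $f^\circ/w$ on $Q_l$, the two mixtures have densities
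$$\int\prod_{k=1}^m\{1+u\xi(x_k)\}\,d\pi(u),\qquad\pi=\pi_0,\pi_1.$$
Under the reference law $\xi$ has mean zero, so the products of the $\xi(x_k)$ over distinct subsets are orthogonal. The moments of $\pi_0$ and $\pi_1$ agree up to order $d$ and differ by at most $1$ afterwards. The squared $L^2$ distance between the two densities is therefore at most
$$\sum_{k>d}\binom mk\Big(w^{-1}\int g_l^2/f^\circ\Big)^k.$$
Since $E\binom mk\le(nw)^k/k!$, Lemma 3.1(iii) bounds its expectation by $\sum_{k>d}D^k/k!=n^{-1+o(1)}$. Total variation is subadditive over independent cells. So the left side of (3.10) is at most $Nn^{-1/2+o(1)}$, which tends to zero because $N=O(n^{1/3})$.

*Step 2: marked cells are overlooked.* By Lemma 3.1(i), $f_\mu\to f^\circ$ in $C^1$ uniformly over $\mu\in[0,\varepsilon_n]^N$. Regularity and Markov's inequality give $E_0\int P_\mu(A_t)\,dt\to0$. Let $i(t)$ index the cell containing $t$. By (3.10), (3.2) and Jensen's inequality,
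$$\int_0^1E_1P_{\mu^{i(t)}}(A_t)\,dt\le e^{D/2}\Big\{E_0\int_0^1P_\mu(A_t)\,dt\Big\}^{1/2}+o(1)\to0.\tag{3.11}$$

*Step 3: choice of $\mu$.* Let $B$ bound the density of $\nu$. Let $\lambda_\mu$ be $(pr)^{-1}$ times the restriction of $\nu$ to the marked cores. We record three facts under the prior $\pi_1$.

First, $E_1\int P_\mu(A_t)\,d\lambda_\mu(t)$ is at most $B/r$ times the left side of (3.11), so it tends to zero.

Second, $\lambda_\mu[0,x]$ has mean tending to $\nu[0,x]$, by (3.3), and variance at most $B^2\max_i|Q_i|/p\to0$. By monotonicity in $x$, $\sup_I|\lambda_\mu(I)-\nu(I)|\to0$ in probability.

Third, group the cells into blocks of $k_n=\lceil n^{1/6}\rceil$ consecutive cells, the last block possibly shorter. The binomial tail bound shows that, with probability at least $1-Ne^{-pk_n/3}\to1$, no block has more than $2pk_n$ marks. Each block then has $\lambda_\mu$-mass $O(n^{-1/6})$, while full blocks have length of exact order $n^{-1/6}$. Hence
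$$\lambda_\mu(I)\le C_1|I|\quad\text{whenever }|I|\ge n^{-1/6},\tag{3.12}$$
with $C_1$ independent of $n$.

We can thus choose nonrandom $\mu=\mu(n)$ such that (3.12) holds for large $n$, and both $\int P_\mu(A_t)\,d\lambda_\mu$ and $\sup_I|\lambda_\mu(I)-\nu(I)|$ tend to zero. Put $f^\sharp=f_\mu$.

By Markov's inequality and inner regularity, there is a compact subset $T$ of $\operatorname{supp}\nu$, contained in the marked cores, such that $P_\mu(A_t)\le\eta$ on $T$ and $\lambda_\mu(T^c)\to0$. Let $\nu^\sharp$ be the normalized restriction of $\lambda_\mu$ to $T$. Then (c) follows from Lemma 3.1(iv).

*Step 4: proof of (b).* For large $n$ we have $\nu^\sharp\le2\lambda_\mu$, and $\sup_I|\nu^\sharp(I)-\nu(I)|\to0$. Choose $x_0$ with $\eta\Lambda(x_0)\ge2C_1$. For $|I|\ge x_0$, (b) follows from the uniform convergence. For $n^{-1/6}\le|I|\le x_0$, it follows from (3.12). For $|I|\le n^{-1/6}$ and large $n$, (3.9) gives
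$$\nu^\sharp(I)\le\frac{2B|I|}{pr}\le\frac{2B}r|I|\Lambda(n^{-1/6})^{1/2}\le\eta|I|\Lambda(|I|).\qquad∎$$

**Theorem 3.2.** *Suppose that, for every $f\in\mathcal C$, a method is consistent at almost every $t$. If $\Lambda$ satisfies (3.8), then there are $f\in\mathcal Z$ and a compact set $K\subset(0,1)$ that is not $\Lambda$-null such that the method collapses at $(f,t)$ for every $t\in K$. In particular, $K$ can be taken to have Hausdorff dimension one.*

*Proof.* Start with any $f_1\in\mathcal C$ and $\nu_1\in\mathcal M$, and with $0<4\eta_1\le\min\{f_1(1),\min|f_1'|\}$. Given $(f_k,\nu_k,\eta_k)$, apply Proposition 3.4 with some $n_k\ge k$ to obtain $f_{k+1}$ and $\nu_{k+1}$. Set $\eta_{k+1}=\eta_k/(2n_k)$.

By (a), $f_k$ converges uniformly to a density $f$ with $f(1)>0$ and $\inf_I\sigma_f(I)>0$. Also $\omega_f(I)\le\omega_{f_k}(I)+2\eta_k$ for every $k$. Thus $f\in\mathcal Z$.

Let $K=\bigcap_k\operatorname{supp}\nu_k$. Since $n_k\|f-f_{k+1}\|\le\eta_k$, property (c) shows that the method $2\eta_k$-fails at $(f,t,n_k)$ for all $t\in K$ and all $k$.

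By (b), $\nu_k(I)\le C|I|\Lambda(|I|)$ with $C$ independent of $k$. Any weak limit point $\nu$ of $(\nu_k)$ is a probability measure on $K$. Enlarging $I$ to a relatively open interval at most twice as long gives $\nu(I)\le2C|I|\Lambda(|I|)$. So every cover of $K$ has $\sum|I|\Lambda(|I|)\ge1/(2C)$.

For the last assertion, take $\log\Lambda(x)=\log(1/x)/\{\log\log(1/x)\}^{1/2}$ for small $x$. Then (3.8) holds and $\Lambda(x)=x^{-o(1)}$, so every set of dimension less than one is $\Lambda$-null. ∎

Since collapse implies inconsistency, the two theorems have a consequence that needs no hypothesis on the method.

**Corollary 3.5.** *No method is consistent at almost every $t$ for every $f\in\mathcal D\cup\mathcal S$. No method is consistent at every $t\in(0,1)$ for every $f\in\mathcal Z$.*

## 4. What the $m$ out of $n$ bootstrap can achieve

Let $\tilde f_m^*$ be the Grenander estimator computed from $m$ draws from $\mathbb F_n$. Let $H^*_{n,m,t}$ be the conditional distribution function of $m^{1/3}\{\tilde f_m^*(t)-\tilde f_n(t)\}$. Write $V_{n,m}(t)$ for the variable $V_n$ of Lemma 2.1, formed with the true $F$, with $v=f(t)$ and with $h=h_m(t)$.

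**Lemma 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $f\in\mathcal S$ and let $K\subset(0,1)$ be compact. For all large $m$, all $n\ge m$ and all $t\in K$, we have $\|H^*_{n,m,t}-G_{a_m(t)}\|\le\varepsilon$ whenever*
$$(m/n)^{1/2}V_{n,m}(t)\le\delta\quad\text{and}\quad(m/n)^{1/3}|\Delta_n(t)|/a_m(t)\le\delta.\tag{4.1}$$
*The same holds, with $a_m(t)=a(t)$, at any point where a nonincreasing density has a negative derivative.*

*Proof.* Let $\bar z$ be the drift of $F$. It is concave and tends to $-s^2/2$ uniformly on compacta, by the proof of Theorem 2.1 or the remark after it. The drift of $\mathbb F_n$ is $\bar z+(m/n)^{1/2}\mathbb W_n$. By the first inequality in (4.1), Proposition 2.2 applies conditionally on the data. So, for suitable $\delta$, the conditional distribution function of $m^{1/3}\{\tilde f_m^*(t)-f(t)\}/a_m(t)$ is within $\varepsilon/2$ of $G$.

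By the second inequality, centering at $\tilde f_n(t)$ shifts this variable by at most $\delta$. Now use the uniform continuity of $G$. ∎

### 4.1. Nonrandom $m$

**Theorem 4.1.** (i) *If $m_n\to\infty$ and $m_n=o(n)$, then $H^*_{n,m_n,t}$ is consistent whenever $f'(t)$ exists and is negative. Hence Theorem 3.1 applies to it.*

(ii) *For every $\varepsilon>0$ there is $\rho_0\in(0,1)$ such that, for all $0<\rho\le\rho_0$, all $f\in\mathcal S$ and all compact $K\subset(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_{t\in K}P\{\|H^*_{n,\lceil\rho n\rceil,t}-H_{n,t}\|>\varepsilon\}\le\varepsilon.$$

(iii) *For each $f\in\mathcal S$ there is a sequence $m_n=o(n)$ for which $H^*_{n,m_n,t}$ is consistent at every $t\in(0,1)$.*

*Proof.* In (i), (4.1) holds with probability tending to one, by Lemma 2.1 and (1.1).

For (ii), take $\delta$ from Lemma 4.1 for $\varepsilon/2$. By Lemma 2.1 and Theorem 2.1, the probability that (4.1) fails has upper limit, uniformly on $K$, at most
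$$C_0\rho/\delta^2+2\{1-G(\delta\rho^{-1/3})\}.$$
This bound does not depend on $f$ and tends to zero with $\rho$. Theorem 2.1 also gives $\|G_{a_{\lceil\rho n\rceil}(t)}-H_{n,t}\|\to0$ uniformly on $K$.

For (iii), apply (ii) with $\varepsilon=1/k$, $K=[1/k,1-1/k]$ and suitable $\rho_k\downarrow0$, and let $k=k(n)$ increase slowly enough. ∎

### 4.2. A data-driven $m$ attaining the bound

Data-driven choices of $m$ usually compare bootstrap distributions at neighboring resample sizes [Bickel and Sakov (2008)]. The proof of Theorem 3.2 suggests another rule: estimate a high moment of the change of slope between two scales, pooled over many cells.

For large $n$ put
$$j=\lfloor\log_8n\rfloor,\qquad\kappa=\lceil\log_2j\rceil,\qquad q=2\Big\lceil\frac j{16\log_2j}\Big\rceil,\qquad m_k=\lceil n/8^k\rceil.$$
A dyadic interval of level $l$ has the form $(i2^{-l},(i+1)2^{-l}]$. For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right halves, and let $I^{(k)}$ be the dyadic interval containing it that is $2^k$ times as long. Define
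$$\psi_I=4|I|^{-2}(1_{I^-}-1_{I^+}),\qquad\theta_I=\int\psi_If.$$
If $f$ is affine on $I$, then $\theta_I=\sigma_f(I)$. In general, therefore,
$$|\theta_I-\sigma_f(I)|\le4\omega_f(I).\tag{4.2}$$

Let $Q$ be the dyadic interval of level $\lfloor j/2\rfloor$ containing $t$. It contains $N\ge2^{j/2}$ intervals $I$ of level $j$, and the sums below run over these. For $1\le k\le\kappa$, put
$$b_{I,k}=\theta_I-\theta_{I^{(k)}},\qquad B_k=\Big(N^{-1}\sum_Ib_{I,k}^q\Big)^{1/q}.$$
An unbiased estimator of $B_k^q$ is the $U$-statistic $U_k$ with kernel
$$\Phi(x_1,\dots,x_q)=N^{-1}\sum_I\prod_{l=1}^q(\psi_I-\psi_{I^{(k)}})(x_l).$$
Let $\hat B_k=(U_k^+)^{1/q}$. Let $\hat k$ be the smallest minimizer of $\hat B_k+1/k$ over $1\le k\le\kappa$, and set $\hat m=m_{\hat k}$.

**Theorem 4.2.** (i) *If a nonincreasing density $f$ is continuously differentiable near $t>0$ and $f'(t)<0$, then $H^*_{n,\hat m,t}$ is consistent at $(f,t)$.*

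(ii) *If $f\in\mathcal Z$, then $H^*_{n,\hat m,t}$ is consistent at all $t\in(0,1)$ outside a set that is $\Lambda$-null for every $\Lambda$ with $\log\Lambda(x)=O\{L(x)\}$ as $x\to0$.*

*Proof. Step 1: slopes at different scales.* Let $b_k^*$ be the maximum of $|b_{I,k}|$ over the level $j$ intervals in $Q$ in case (i), and over those in $(0,1]$ in case (ii). We claim that
$$\max_{k\le\kappa}b_k^*/k\to0.\tag{4.3}$$
In case (i), this follows from (4.2) and continuity of $f'$.

In case (ii), if $I'\subset I$ and $|I'|\ge|I|/2$, then $|\sigma_f(I')-\sigma_f(I)|\le4\omega_f(I)$. For two overlapping intervals, apply this repeatedly, starting from their union. As their lengths tend to zero, we get uniformly
$$|\sigma_f(I)-\sigma_f(I')|\le o(1)\{1+|\log(|I|/|I'|)|\}.\tag{4.4}$$
Together with (4.2), this proves (4.3).

*Step 2: accuracy of $\hat B_k$.* By (4.3), $b_{I,k}^2\le q$ for large $n$. Also $\int(\psi_I-\psi_{I^{(k)}})^2f\le Cn$ for a constant $C\ge1$, since $\int\psi_I^2=16\cdot8^j\le16n$.

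Let $\Phi_l$ be the conditional expectation of $\Phi$ given its first $l\ge1$ arguments. At any point at most $2^k$ of its $N$ summands are nonzero. The Cauchy–Schwarz inequality gives
$$E\Phi_l^2\le2^kN^{-1}q^{q-l}(Cn)^l.$$
By the Hoeffding decomposition and $\binom nl\ge(n/q)^l$,
$$\operatorname{Var}U_k\le\sum_{l=1}^q\binom ql^2\binom nl^{-1}E\Phi_l^2\le2^\kappa2^{-j/2}(4Cq)^q=2^{-3j/8+o(j)}.$$
By Chebyshev's inequality, $\max_k|U_k-B_k^q|\le2^{-j/8}$ with probability tending to one. On that event,
$$\max_k|\hat B_k-B_k|\le e_j:=2^{-j/(8q)}\to0.$$

Define the nonrandom quantities
$$\gamma_j=\min_{k\le\kappa}(b_k^*+1/k)+2e_j,\qquad\mathcal K_Q=\{1\le k\le\kappa:B_k+1/k\le\gamma_j\}.$$
They depend on $n$ only through $j$. We have $\gamma_j\to0$ by (4.3), and $P(\hat k\in\mathcal K_Q)\to1$ because $B_k\le b_k^*$.

*Step 3: a criterion for consistency.* The method is consistent at $t$ provided that
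$$\max_{k\in\mathcal K_Q}|a_{m_k}(t)/a_n(t)-1|\to0.\tag{4.5}$$
Indeed, every $k\in\mathcal K_Q$ is at least $1/\gamma_j$, and $m_\kappa\to\infty$. By Lemma 2.1, the first inequality in (4.1) fails for some $m=m_k$, $k\in\mathcal K_Q$, with probability at most
$$2C_0\delta^{-2}\sum_{k\ge1/\gamma_j}8^{-k}\to0.$$
The second holds for all these $k$ with probability tending to one, by (4.5) and tightness of $\Delta_n(t)/a_n(t)$. Lemma 4.1 and (4.5) now give $\|H^*_{n,\hat m,t}-G_{a_n(t)}\|\to0$ in probability, and consistency follows.

In case (i), $a_m(t)=a(t)$ for all $m$. So (4.5) holds and (i) is proved.

*Step 4: the exceptional set.* Let $f\in\mathcal Z$. Call a level $j$ interval $I\subset Q$ *bad* if $|b_{I,k}|>\gamma_j^{1/2}$ for some $k\in\mathcal K_Q$. Since $B_k\le\gamma_j$ for these $k$, the proportion of bad intervals in each $Q$ is at most $\kappa\gamma_j^{q/2}$.

The assumption on $\Lambda$ gives $\log\Lambda(2^{-j})=O(q)$. Hence, for large $j$,
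$$\sum_{I\text{ bad, level }j}|I|\Lambda(|I|)\le\kappa\gamma_j^{q/2}\Lambda(2^{-j})\le\kappa e^{-q}.$$
The right side is summable in $j$. So the set of points lying in bad intervals at infinitely many levels is $\Lambda$-null. This set does not depend on $\Lambda$.

Let $t$ lie outside it, and let $I$ be the level $j$ interval containing $t$. For $0\le k\le\kappa$, write $s_k=\sigma(t,h_{m_k})$. By (2.1), $h_{m_k}/|I^{(k)}|$ is of exact order $s_k^{-2/3}$. The $s_k$ are bounded away from zero, so (4.2) and (4.4) give, uniformly in $k$,
$$|\theta_{I^{(k)}}-s_k|\le o(1)(1+|\log s_k|)=o(s_k).$$
For large $j$ the interval $I$ is not bad, so $|\theta_I-\theta_{I^{(k)}}|\le\gamma_j^{1/2}$ for all $k\in\mathcal K_Q$. Thus $s_k/s_0\to1$ uniformly over $\mathcal K_Q$, which is (4.5). ∎

## 5. Discussion

Theorem 4.1 shows that consistency has a price. With $m=o(n)$ and $m\to\infty$, the bootstrap is consistent at every point with a negative derivative. For some $f\in\mathcal S$, however, its coverage has lower limit zero almost everywhere. With $m=\lceil\rho n\rceil$ and $\rho\le\rho_0(\varepsilon)$, the interval (3.1) has lower limiting coverage at least $1-\alpha-3\varepsilon$ at every interior point of every $f\in\mathcal S$. So the limiting error over $\mathcal S$ can be made arbitrarily small. By Theorem 3.2, any method that makes it zero on $\mathcal C$ has worst-case lower limiting coverage zero on $\mathcal Z$.

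The lower bounds have two restrictions. The density depends on the method, and it must, by Theorem 4.1(iii). The collapse is along a subsequence of sample sizes, which depends on the point in Theorem 3.1 and is common to all of $K$ in Theorem 3.2. We also note that, for a method consistent wherever $f'(t)<0$, the density in Theorem 3.1 necessarily has $f'=0$ almost everywhere. The Chernoff approximation nevertheless holds at all its interior points. The sharp gauge has been established for $\mathcal Z$; we have not determined the corresponding threshold on $\mathcal S$ for methods that are only assumed consistent on $\mathcal C$.

Finally, the obstruction concerns estimation of the sampling distribution, and it does not rule out valid intervals. Split the sample into $B$ equal parts, with $B$ fixed, and take the range of the $B$ Grenander estimates, as in Kuchibhotla, Balakrishnan and Wasserman (2024) and Mallick, Sarkar and Kuchibhotla (2023). By Theorem 2.1 and the symmetry of $G$, the coverage tends to $1-2^{1-B}$ for every $f\in\mathcal S$ and $t\in(0,1)$.

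## Appendix

*Proof of Lemma 2.1.* Write $\sqrt n(\mathbb F_n-F)=\alpha_n\circ F$, where $\alpha_n$ is the uniform empirical process. For $u_0\in[0,1]$ and $y>0$,
$$E\sup_{|u-u_0|\le y}|\alpha_n(u)-\alpha_n(u_0)|^2\le Cy.\tag{A.1}$$
Indeed, the increments on either side of $u_0$ are distributed, up to sign, as an initial segment of $\alpha_n$. For $y\le1/2$, (A.1) follows from Doob's inequality for the martingale $\alpha_n(u)/(1-u)$. For larger $y$, split the range into pieces of length at most $1/2$.

Put $y(s)=|F(t+hs)-F(t)|/(vh)$. Since $mvh\ge1$, we have $y(s)\le|s|+|z(s)|$. Apply (A.1) on each set $\{s:2^i\le1+y(s)<2^{i+1}\}$. This gives
$$EV_n^2\le\sum_{i\ge0}C2^{i+1}2^{-3i/2}<\infty.\qquad∎$$

*Proof of Lemma 3.1.* Let $x_0$ satisfy $G(x_0)-G(-x_0)=1-\eta/2$. Take $\delta$ from Proposition 2.2 for $\varepsilon=\eta/4$. Choose $R\ge\delta^{-3/2}$ so large that
$$G(2x_0R^{-1/3})-G(-2x_0R^{-1/3})\le\eta/2.\tag{A.2}$$
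Fix an odd $C^2$ function $\beta$ with $\beta(x)=-x$ for $|x|\le1/2$ and $\beta(x)=0$ for $|x|\ge1$. For an integer $J$ to be chosen, put
$$b(x)=\frac RJ\sum_{l=0}^{J-1}2^{-l}\beta(2^lx),\qquad r=2^{-J-1}.$$
Then $b'=-R$ on $[-2r,2r]$. At any $x$, all but at most one of the numbers $\beta'(2^lx)$ equal $0$ or $-1$. Hence $b'\le\|\beta'\|R/J$.

Divide $[0,1]$ into
$$N=\Big\lceil\frac r2n^{1/3}\int_0^1(f'^2/f)^{1/3}\Big\rceil$$
cells on which $(f'^2/f)^{1/3}$ has equal integrals. Let $c_i$ and $w_i$ be the center and half-length of $Q_i$, and let $s_i=|f'(c_i)|$. By uniform continuity,
$$n(rw_i)^3s_i^2/f(c_i)\to1\quad\text{uniformly in }i.\tag{A.3}$$
Define $g_i(x)=s_iw_i\,b\{(x-c_i)/w_i\}$. It vanishes off $Q_i$, and it integrates to zero because $b$ is odd.

We begin with (ii). For large $n$, $(f_\mu-f)'\le2\|\beta'\|(R/J)|f'|$. Next write $f_\mu-f=(R/J)\sum_lu_l$, where
$$u_l(x)=\sum_i\mu_is_iw_i2^{-l}\beta\{2^l(x-c_i)/w_i\}.$$
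Given $I$, let $S=\sup_I|f'|$, and let $w$ be the largest half-length of a cell meeting $I$. For large $n$, all such cells have $s_i\le2S$. Therefore
$$\omega_{u_l}(I)\le C_\beta S2^{-l}w/|I|,$$
where $C_\beta$ denotes constants depending only on $\beta$. If $|I|\ge w$, these bounds sum to at most $C_\beta S$.

If $|I|<w$, then by (A.3) all cells meeting $I$ have $w_i\ge w/2$ for large $n$. The bound by the second derivative then gives also
$$\omega_{u_l}(I)\le C_\beta S2^l|I|/w.$$
Summing the smaller of the two bounds over $l$ again gives at most $C_\beta S$. So $\omega_{f_\mu-f}(I)\le C_\beta(R/J)S$ in both cases. A large $J$, depending only on $R$ and $\zeta$, gives (ii).

The norm bounds in (i) are immediate. With (ii), they show that $f_\mu\in\mathcal C$ for large $n$. By (A.3), $n\int g_i^2/f_\mu\to r^{-3}\int b^2$ uniformly. So (iii) holds with $D=2r^{-3}\int b^2$, which does not depend on $f$.

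For (iv), let $t$ lie in a marked core. Put $\sigma=(1+R)|f'(t)|$, $v=f_\mu(t)$ and $h=\{v/(n\sigma^2)\}^{1/3}$. On $[t-rw_i,t+rw_i]\subset Q_i$ we have $f_\mu'=-\sigma\{1+o(1)\}$. By (A.3),
$$rw_i/h\to(1+R)^{2/3}>1/\delta.$$
Both statements are uniform in $t$ and $\mu$. In particular $h/t\le\delta$ for large $n$. The drift of $f_\mu$ is concave and tends to $-s^2/2$ uniformly on $|s|\le1/\delta$.

By Proposition 2.2, the distribution function of $\Delta_n(t)$ under $f_\mu$ is within $\eta/4$ of $G_{(v\sigma)^{1/3}}$. Also $(v\sigma)^{1/3}\ge R^{1/3}a(t)$ for large $n$. With $M=x_0a(t)$, (A.2) gives
$$P_\mu\{n^{1/3}|\tilde f_n(t)-f_\mu(t)|\le2M\}\le\eta.$$
Outside $A_t$, the distribution $\hat H_{n,t}$ gives $[-M,M]$ mass at least $1-\eta$.

Finally, let $n\|g-f_\mu\|\le\eta$. The laws of the sample under $g$ and $f_\mu$ differ by at most $\eta$ in total variation. For large $n$, $n^{1/3}|g(t)-f_\mu(t)|\le M$. Both inequalities defining $2\eta$-failure at $(g,t,n)$ follow. ∎
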